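\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}

\title{A short proof of the viscosity property for dynamic reinsurance with capital injections in the Cram\'er--Lundberg model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

\noindent We revisit a problem studied by Aljaberi, Khedher and Mnif. A Cram\'er--Lundberg insurer buys proportional reinsurance, pays dividends, raises capital at unit cost $k>1$, and is ruined below a level $-a$. We give a short, self-contained proof of their theorem that the value function is a viscosity solution of the Hamilton--Jacobi--Bellman system. The claim law is arbitrary with finite mean. The retention may be any predictable process, or piecewise constant between dates chosen by the insurer. The dynamic programming principle is replaced by one directly proved inequality, and the subsolution property follows from a deterministic perturbation. We also prove comparison without doubling variables, for ordered boundary and exterior data and for subsolutions $u$ such that $u(x)-kx$ is unbounded below. Two examples explain the assumptions. Linear growth does not suffice for uniqueness, contrary to a statement in the original paper, and the viscosity property can fail when the revision dates are imposed.

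\section{Introduction}

This paper concerns an insurance company whose reserve follows the Cram\'er--Lundberg model and is controlled by proportional reinsurance, dividends and costly capital injections. The company maximises its expected discounted dividends, net of the cost of injections, until the reserve falls below $-a$. The main theorem of Aljaberi, Khedher and Mnif \cite[Theorem 3.2]{AKM} states that the value function is a continuous viscosity solution of a Hamilton--Jacobi--Bellman (HJB) system on $(-a,0)\cup(0,\infty)$. Our purpose is to prove this theorem by simpler means.

The established method for such results is that of Azcue and Muler \cite{AM05,AM14}; see also \cite{Goreac}. It starts from the dynamic programming principle at stopping times, which \cite{AKM} uses without proof. The subsolution property is then obtained by stopping an arbitrary controlled reserve when it leaves a small interval, applying It\^o's formula to a test function, and finding a loss that is uniform over all strategies. A separate verification argument shows in \cite{AM05,AM14} that the value function is the smallest supersolution. The stochastic Perron method of Bayraktar and S\^irbu \cite{BS}, extended to singular controls in \cite{BZ}, avoids dynamic programming. In exchange it needs two perturbation arguments involving stopping times, and a comparison theorem to identify the value function.

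The work closest to ours is that of Avram, Goreac, Li and Wu \cite{AGLW} and, with reinsurance, of Goreac, Li and Xu \cite[Propositions 3.1 and 3.2]{GLX}. In models with injections and bankruptcy below zero, they characterise the value function as the smallest absolutely continuous supersolution.

We prove minimality first and deduce the viscosity property from it. Let $w$ be the value of the strategies that act at finitely many deterministic dates. These strategies can be concatenated without measurable selection, and counting zero or one claim in a short period shows that $w$ is a supersolution. One application of the chain rule shows that no admissible strategy earns more than a non-negative supersolution. Hence $w$ is both the value function and the smallest non-negative supersolution. It must then be a subsolution, since otherwise it could be lowered near a point. No strategy is conditioned or restarted at a random time, no exit time other than ruin appears, and no comparison theorem is used.

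The individual devices are known. The lowering step is from Ishii's version of Perron's method \cite{IshiiPerron}. Verification by smoothing a supersolution appears in \cite{AM05,GLX}; here a one-sided moving average suffices. Other classes of simple strategies are used in \cite{Sirbu,AM18}. Our comparison proof uses smoothing and convex combination, which are classical for convex Hamiltonians \cite[Chapter II]{BCD}, \cite{IshiiEik}. Our contribution is the arrangement of these devices into a short complete proof, together with two counterexamples.

The first counterexample shows that the comparison principle on $(0,\infty)$ stated in \cite[Theorem 3.3]{AKM} is false under linear growth alone. We prove a corrected version, along with the comparison principle on $(-a,0)$ that is stated without proof in \cite[Theorem 3.4]{AKM}. The second shows that the main theorem needs the freedom, granted in \cite{AKM}, to subdivide the reinsurance periods.

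Section~\ref{sec:problem} sets up the control problem and explains how we read the admissibility conditions of \cite{AKM}. Section~\ref{sec:value} contains the proof of the main theorem, followed by the comparison principle. Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:problem}

We work on a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfying the usual conditions. The claim times and sizes $(\tau_i,U_i)$ are the atoms of a Poisson random measure $\mu$ with $\mathbb F$-compensator $\lambda\,\dd s\,F(\dd y)$. Here $\lambda>0$, and $F$ is any law on $\R_+$ with finite positive mean $\E(U)$. We use the compensation formula \cite[Theorem II.1.8]{JS}: for every non-negative predictable $W$,
\[
\E\iint W(s,y)\,\mu(\dd s,\dd y)=\lambda\,\E\iint W(s,y)\,F(\dd y)\,\dd s.
\]
Given safety loadings $\eta_2>\eta_1>0$, the gross premium rate is $c=(1+\eta_1)\lambda\E(U)$. An insurer who retains the fraction $\alpha$ of each claim receives premiums at rate
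\[
c(\alpha)=c-(1-\alpha)(1+\eta_2)\lambda\E(U)\in[0,c],\qquad
\alpha\in\U=[\underline\alpha,1],\quad \underline\alpha=\frac{\eta_2-\eta_1}{1+\eta_2}.
\]

Fix $a>0$, $q>0$ and $k>1$. A strategy started at time $t$ consists of predictable processes $\alpha$, $L$ and $I$ on $[t,\infty)$. The retention $\alpha$ takes values in $\U$. The cumulative dividends $L$ and injections $I$ are non-decreasing and c\`adl\`ag, with $L_{t-}=I_{t-}=0$. For an initial reserve $X_{t-}=x\ge -a$, the reserve and the ruin time are
\[
X_s=x+\int_t^s c(\alpha_u)\,\dd u-\sum_{t<\tau_i\le s}\alpha_{\tau_i}U_i-L_s+I_s,
\qquad \sigma=\inf\{s\ge t: X_s<-a\}.
\]

\begin{definition}\label{def:adm}
A strategy is \emph{admissible} if, almost surely, $X_s\ge0$ for $\dd L$-almost every $s\in[t,\sigma]$, and if $\E\int_{[t,\sigma]}\e^{-qs}\,\dd I_s<\infty$.

An admissible strategy is \emph{elementary} if there are finitely many deterministic dates $t=s_0<\dots<s_n$ such that, with $s_{n+1}=\infty$, the triple $(\alpha,L,I)$ is constant on each $[s_j,s_{j+1})$, and its value there is a bounded measurable function of the claims in $(t,s_j)$.
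\end{definition}

Let $\Pi_t(x)$ be \emph{any set of admissible strategies that contains the elementary ones}. The criterion and the value function are
\begin{equation}\label{eq:v}
J=\E\int_{[t,\sigma]}\e^{-q(s-t)}(\dd L_s-k\,\dd I_s),\qquad
v(t,x)=\sup_{\Pi_t(x)}J\quad (x\ge-a),
\end{equation}
and $v(t,x)=0$ for $x<-a$.

\begin{remark}\label{rem:reading}
Definition 2.1 of \cite{AKM} requires interpretation at three points.
\begin{enumerate}
\item That paper introduces reinsurance periods $[t_i,t_{i+1})$ and lets the insurer subdivide them. It also says that its viscosity approach does not need piecewise constant retentions. We cover both readings, since each class contains the elementary strategies. If subdivision is forbidden, the theorem can fail (Section~\ref{sec:frozen}).
\item The constraint on dividends is printed there for lump sums. We apply it to all dividends, as the absence of a dividend term from the HJB equation on $(-a,0)$ presupposes.
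\item The printed condition on injections bounds $I_s+x$ by the cumulative retained claims. For $x>0$ it fails before the first claim, even for the strategy $I=0$ used in \cite{AKM}. We keep only the integrability that it is meant to provide.
\end{enumerate}
\end{remark}

\section{The Value Function and the HJB System}\label{sec:value}

We proceed in three steps.
\begin{enumerate}
\item We estimate the value of the elementary strategies (Proposition~\ref{prop:w}).
\item We show that supersolutions bound all strategies (Proposition~\ref{prop:upper}) and deduce the main result (Theorem~\ref{thm:main}).
\item We prove a comparison principle (Theorem~\ref{thm:comp}), which the first two steps do not use.
\end{enumerate}
For a Borel function $f$ that is bounded on every half-line $(-\infty,x]$, we write
\[
K_\alpha f(x)=\int_{\R_+}f(x-\alpha y)\,F(\dd y).
\]

\subsection{Properties of the Elementary Value Function}

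For $x\ge-a$, let $w(x)$ be the supremum of $J$ over the elementary strategies, and set $w=0$ on $(-\infty,-a)$. Since the claims process is stationary, $w$ does not depend on $t$.

\begin{proposition}\label{prop:w}
For $t\ge0$, $-a\le x\le y$, $\alpha\in\U$ and $h>0$,
\begin{gather}
x^+\le w(x)\le v(t,x)\le x^++c/q,\label{eq:bounds}\\
y^+-x^+\le w(y)-w(x)\le k(y-x),\label{eq:slopes}\\
\e^{(q+\lambda)h}\,w(x)\ge w\big(x+c(\alpha)h\big)+\lambda h\,K_\alpha w(x).\label{eq:key}
\end{gather}
In particular, $w(-a)>0$.
\end{proposition}

\begin{proof}
Paying $x^+$ at once gives the lower bound in \eqref{eq:bounds}. For any admissible strategy, the inequality $L_s\le I_s+x^++c(s-t)$ holds whenever $X_s\ge0$. Up to ruin, $L$ grows only at such times, and the right side is non-decreasing. So the inequality holds on $[t,\sigma]$, and integration by parts gives the upper bound, path by path.

An elementary strategy for $x$ stays elementary if its payments after ruin are cancelled. It is then admissible for $y$ and earns the same amount, so $w$ is non-decreasing. If $x\ge0$, an insurer at $y$ can pay $y-x$ and then follow any elementary strategy for $x$. An insurer at $x\ge-a$ can inject $y-x$ and then follow any elementary strategy for $y$. This proves \eqref{eq:slopes}.

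For \eqref{eq:key}, take $t=0$ and $\varepsilon>0$. Choose a finite grid of mesh at most $\varepsilon$ in $[-a,x+ch]$, including the endpoints, and an $\varepsilon$-optimal elementary strategy for each grid point. On $[0,h)$, use the retention $\alpha$ and make no payments. If $\sigma\ge h$, raise $X_{h-}$ to the next grid point by an injection at time $h$, and start the strategy chosen for that point. Only finitely many strategies are combined, so the result is elementary. The claims after $h$ are independent of those before $h$, and therefore
\[
w(x)\ge \e^{-qh}\,\E\big[w(X_{h-})\mathbf 1_{\{\sigma\ge h\}}\big]-(k+1)\varepsilon .
\]
The variable in brackets is non-negative. With probability $\e^{-\lambda h}$ there is no claim before $h$, and it equals $w(x+c(\alpha)h)$. With probability $\lambda h\e^{-\lambda h}$ there is exactly one claim $U_1$, and it is at least $w(x-\alpha U_1)$. Indeed, either $x-\alpha U_1<-a$ and this bound is zero, or there is no ruin and $X_{h-}\ge x-\alpha U_1$. Letting $\varepsilon\downarrow0$ gives \eqref{eq:key}. Taking $x=-a$, $\alpha=1$ and $h>a/c$ gives $w(-a)>0$.
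\end{proof}

\subsection{The HJB System}

Define the Hamiltonian
\[
H(x,f,p)=\sup_{\alpha\in\U}\big\{c(\alpha)p+\lambda K_\alpha f(x)-(q+\lambda)f(x)\big\}.
\]
Inside a reinsurance period, \cite[(3.6)--(3.7)]{AKM} evaluates this bracket at a maximiser, which gives the same number. The system is
\begin{align}
\max\{H(x,u,u'(x)),\ 1-u'(x),\ u'(x)-k\}&=0, && x\in(0,\infty),\label{eq:HJB1}\\
\max\{H(x,u,u'(x)),\ u'(x)-k\}&=0, && x\in(-a,0).\label{eq:HJB2}
\end{align}
We look for $u$ in the class $\cC$ of real functions that vanish on $(-\infty,-a)$ and whose restriction to $[-a,\infty)$ is continuous. The zero condition cannot include the point $-a$, because $w(-a)>0$.

\begin{definition}
A function $u\in\cC$ is a \emph{viscosity supersolution} at $x_0\in(-a,0)\cup(0,\infty)$ if the left side of the equation at $x_0$, with $u'(x_0)$ replaced by $\psi'(x_0)$, is at most $0$ whenever $\psi\in C^1$ and $u-\psi$ has a local minimum at $x_0$. It is a \emph{viscosity subsolution} if this quantity is at least $0$ whenever $u-\psi$ has a local maximum at $x_0$. A \emph{viscosity solution} is both.

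A function $\phi\in\cC$ is an \emph{a.e.\ supersolution} on an open interval $O\subset(-a,\infty)$ if
\begin{enumerate}
\item[(S1)] $\phi(x)-kx$ is non-increasing on $O$, and $\phi(x)-x$ is non-decreasing on $O\cap(0,\infty)$;
\item[(S2)] $H(x,\phi,\phi'(x))\le0$ for almost every $x\in O$.
\end{enumerate}
\end{definition}

Global extrema, as used in \cite{AKM}, give the same viscosity notions, since $\psi$ can be altered away from $x_0$. By Lebesgue's theorem on monotone functions, (S1) implies that $\phi'$ exists almost everywhere and that
\begin{equation}\label{eq:Leb}
\phi(y)-\phi(x)\le\int_x^y\phi'(z)\,\dd z\qquad\text{for }x\le y\text{ in }\overline O .
\end{equation}

\begin{lemma}\label{lem:avg}
Let $\phi$ be an a.e.\ supersolution on $O$. For $h\ne0$ and $x\in\R$, put $\phi_h(x)=\int_0^1\phi(x+sh)\,\dd s$. On the interval where $x$ and $x+h$ lie in $\overline O$, the function $\phi_h$ is $C^1$ and satisfies
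\[
H(x,\phi_h,\phi_h'(x))\le0,\qquad \phi_h'(x)\le k,\qquad \phi_h'(x)\ge1\ \text{ if }x,\,x+h\ge0 .
\]
\end{lemma}

\begin{proof}
We have $\phi_h'(x)=(\phi(x+h)-\phi(x))/h$, so (S1) gives the bounds on the slope. By \eqref{eq:Leb}, $\phi_h'(x)\le\int_0^1\phi'(x+sh)\,\dd s$. Since $c(\alpha)\ge0$ and $K_\alpha$ commutes with translations, averaging (S2) between $x$ and $x+h$ for each fixed $\alpha$ gives the first inequality.
\end{proof}

\begin{proposition}\label{prop:upper}
If $\phi\ge0$ is an a.e.\ supersolution on $(-a,\infty)$, then $v(t,\cdot)\le\phi$ for all $t\ge0$.
\end{proposition}

\begin{proof}
Take $t=0$ to lighten the notation. Fix an admissible strategy for $x\ge-a$ and numbers $h,T>0$. Put $f=\phi_h\ge0$ and $\rho=\sigma\wedge T$. The processes $L$ and $I$ are predictable and have countably many jumps. By the compensation formula, they almost surely do not jump at a claim time.

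Apply the chain rule for paths of finite variation to $\e^{-qs}f(X_s)$ on $[0,\rho]$. The path stays in $[-a,\infty)$, where $f$ is $C^1$, except possibly for its last jump. An injection raises $f$ by at most $k$ times its amount. A dividend is paid within $[0,\infty)$, so it lowers $f$ by at least its amount. If $I$ and $L$ jump together, we count the injection first. Since $f(X_\rho)\ge0$, we obtain
\begin{align*}
\int_{[0,\rho]}\e^{-qs}(\dd L_s-k\,\dd I_s)\le f(x)
&+\int_0^\rho \e^{-qs}\big[c(\alpha_s)f'(X_{s-})-qf(X_{s-})\big]\,\dd s\\
&+\int_{(0,\rho]}\int_{\R_+}\e^{-qs}\big[f(X_{s-}-\alpha_sy)-f(X_{s-})\big]\,\mu(\dd s,\dd y).
\end{align*}
Both brackets are predictable and bounded above, the first by $ck$ and the second by $\sup_{z\le0}f(z)$. We may therefore take expectations and compensate $\mu$. The two integrals on the right then contribute at most
\[
\E\int_0^\rho \e^{-qs}H\big(X_{s-},f,f'(X_{s-})\big)\,\dd s\le0,
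\]
by Lemma~\ref{lem:avg}. As $T\to\infty$, monotone convergence for $L$ and $I$ separately gives $J\le\phi_h(x)$. Now let $h\downarrow0$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $t\ge0$, the value function $v(t,\cdot)$ in \eqref{eq:v} equals $w$. It is Lipschitz on $[-a,\infty)$ and is a viscosity solution of \eqref{eq:HJB1}--\eqref{eq:HJB2} on $(-a,0)\cup(0,\infty)$.
\end{theorem}

\begin{proof}
\emph{Supersolution.} Subtract $w(x)$ from both sides of \eqref{eq:key}, divide by $h$ and let $h\downarrow0$. For $x\ge-a$ this gives
\begin{equation}\label{eq:forward}
H(x,w,p)\le0\quad\text{whenever}\quad w(x+\varepsilon)\ge w(x)+p\varepsilon+o(\varepsilon)\ \text{ as }\varepsilon\downarrow0.
\end{equation}
If $w-\psi$ has a local minimum at $x$, this applies to $p=\psi'(x)$. Moreover, \eqref{eq:slopes} gives $p\le k$, and $p\ge1$ if $x>0$. Thus $w$ is a viscosity supersolution.

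\emph{Identification.} By \eqref{eq:slopes}, $w$ is Lipschitz on $[-a,\infty)$ and satisfies (S1). By \eqref{eq:forward} with $p=w'(x)$, it satisfies (S2). Proposition~\ref{prop:upper} and \eqref{eq:bounds} give $v(t,\cdot)=w$.

\emph{Subsolution.} Suppose that $w-\psi$ has a local maximum at $x_0\in(-a,0)\cup(0,\infty)$ and that the subsolution inequality fails there. Adding a constant and $(x-x_0)^2$ to $\psi$, we may assume that $\psi(x_0)=w(x_0)$ and that $\psi(x)\ge w(x)+(x-x_0)^2$ near $x_0$.

The function $w$ is upper semicontinuous on $\R$. By Fatou's lemma, so is $(x,\alpha)\mapsto K_\alpha w(x)$. Since $\U$ is compact, $x\mapsto H(x,w,\psi'(x))$ is upper semicontinuous at $x_0$, where it is negative. Hence, for small $r>0$, we have $r^2\le w(-a)$, the interval $B=[x_0-r,x_0+r]$ avoids $-a$ and $0$, and on $B$
\[
\psi(x)\ge w(x)+(x-x_0)^2,\qquad H(x,w,\psi'(x))\le-(q+\lambda)r^2,\qquad \psi'<k,\qquad \psi'>1\ \text{ if }x_0>0 .
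\]
Set
\[
\phi=\min\{w,\psi-r^2\}\ \text{ on }B,\qquad \phi=w\ \text{ elsewhere}.
\]
The two formulas agree at the ends of $B$, so $\phi\in\cC$. Also $\phi\ge0$ and $w-r^2\le\phi\le w$. Condition (S1) is preserved by minima and by continuous gluing.

To check (S2), let $x>-a$ be a point where $\phi$ and $w$ are both differentiable. If $\phi(x)=w(x)$, then $\phi\le w$ gives $\phi'(x)=w'(x)$ and $H(x,\phi,\phi'(x))\le H(x,w,w'(x))\le0$. Otherwise $\phi=\psi-r^2$ near $x$, and
\[
H(x,\phi,\phi'(x))\le H(x,w,\psi'(x))+(q+\lambda)r^2\le0 .
\]
Proposition~\ref{prop:upper} now gives $w\le\phi$, which contradicts $\phi(x_0)=w(x_0)-r^2$.
\end{proof}

\subsection{Comparison Principle}

The idea is to use the moving average of a supersolution as a test function for a subsolution. We need two immediate consequences of the definition of $H$, the second being the case $g=0$ of the first:
\begin{align}
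H(x,f,p)&\le H(x,g,p)-qM &&\text{if }f\le g+M\text{ on }(-\infty,x],\text{ with equality at }x;\label{eq:mono}\\
H(x,f,p)&\le cp^+-qf(x) &&\text{if }f\le f(x)\text{ on }(-\infty,x].\label{eq:big}
\end{align}

\begin{lemma}\label{lem:ae}
A viscosity supersolution $\phi\in\cC$ on $O=(-a,0)$ or $O=(0,\infty)$ is an a.e.\ supersolution on $O$.
\end{lemma}

\begin{proof}
Put $g(z)=\phi(z)-kz$, and suppose that $g(x)<g(y)$ for some $x<y$ in $O$. Pick $x'<x$ in $O$. Choose $\chi\in C^1$ with $\chi'>0$ that rises by more than $|g(x)-g(x')|$ on $[x',x]$ and by less than $g(y)-g(x)$ on $[x,y]$. Then $g-\chi$ is smaller at $x$ than at $x'$ and $y$, so it has a local minimum in $(x',y)$. There the test function $kz+\chi(z)$ has slope greater than $k$, a contradiction. The mirror argument shows that $\phi(z)-z$ is non-decreasing when $O=(0,\infty)$. This proves (S1).

If a continuous function $\phi$ is differentiable at $x$, there is $\psi\in C^1$ such that $\phi-\psi$ has a local minimum at $x$ \cite[Section 10.1.2]{Evans}. Then $\psi'(x)=\phi'(x)$, which gives (S2).
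\end{proof}

\begin{theorem}\label{thm:comp}
Let $u,\phi\in\cC$ be a viscosity subsolution and a viscosity supersolution on $O$, respectively. Then $u\le\phi$ on $O$ in each of the following cases:
\begin{enumerate}
\item $O=(-a,0)$, and $u\le\phi$ at $-a$ and at $0$;
\item $O=(0,\infty)$, $u\le\phi$ on $[-a,0]$, and
\begin{equation}\label{eq:growth}
\liminf_{x\to\infty}\big(u(x)-kx\big)=-\infty .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ae}, $\phi$ is an a.e.\ supersolution on $O$, and we use only this property. In case 1, put $(l,r)=(-a,0)$. In case 2, (S1) shows that every large $b$ satisfies $\phi(b)\ge ck/q$ and $\phi\le\phi(b)$ on $(-\infty,b]$. By \eqref{eq:big}, the function
\begin{equation}\label{eq:steep}
\phi^b(x)=\phi(x\wedge b)+k(x-b)^+
\end{equation}
is then an a.e.\ supersolution on $(0,\infty)$. By \eqref{eq:growth}, $u(r)\le\phi^b(r)$ for some $r>b$. Since $\phi^b=\phi$ up to $b$, and $b$ is arbitrarily large, we may replace $\phi$ by $\phi^b$ and put $l=0$. In both cases $u\le\phi$ on $(-\infty,l]\cup\{r\}$, and it remains to prove that $u\le\phi$ on $(l,r)$.

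Suppose that $M=\max_{[l,r]}(u-\phi)>0$. Choose $\delta>0$ such that $u-\phi\le M/2$ on $(-\infty,r]\setminus(l+\delta,r-\delta)$. Put $m=(1+k)/2$ and
\[
\chi(x)=m(x+a)^++ck/q,\qquad f=(1-|h|)\phi_h+|h|\chi,
\]
where $h>0$ if $\phi(-a)\ge0$ and $h<0$ otherwise. The function $\phi$ is the sum of a continuous function and the step $\phi(-a)\mathbf 1_{[-a,\infty)}$, and averaging in the chosen direction can only raise this step. As $h\to0$, we therefore have $f\ge\phi-o(1)$ uniformly on $(-\infty,r]$, and $f\to\phi$ uniformly on $[l+\delta,r-\delta]$.

For small $|h|<\min\{\delta,1\}$, it follows that $u-f$ attains a positive maximum $M'$ over $(-\infty,r]$ at some $x_0\in(l+\delta,r-\delta)$. By Lemma~\ref{lem:avg}, $f$ is $C^1$ near $x_0$. Since $1<m<k$, the slope $p=f'(x_0)$ satisfies $p<k$, and also $p>1$ in case 2. The subsolution inequality thus gives $H(x_0,u,p)\ge0$.

On the other hand, $H$ is convex in its last two arguments, so Lemma~\ref{lem:avg} for $\phi_h$ and \eqref{eq:big} for $\chi$ give $H(x_0,f,p)\le0$. By \eqref{eq:mono}, $H(x_0,u,p)\le-qM'<0$, a contradiction.
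\end{proof}

\begin{corollary}\label{cor:unique}
The value function $w$ is the smallest non-negative viscosity supersolution of \eqref{eq:HJB1}--\eqref{eq:HJB2} in $\cC$. It is also the only viscosity solution in $\cC$ that satisfies \eqref{eq:growth} and takes the values $w(-a)$ and $w(0)$ at $-a$ and $0$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:ae} and continuity at $0$, a viscosity supersolution is an a.e.\ supersolution on $(-a,\infty)$, so Proposition~\ref{prop:upper} gives the first claim. By \eqref{eq:bounds}, $w$ satisfies \eqref{eq:growth}. For the second claim, apply Theorem~\ref{thm:comp} in both directions, first on $(-a,0)$ and then on $(0,\infty)$.
\end{proof}

\section{Explicit examples on the role of the assumptions}\label{sec:examples}

\subsection{Linear growth does not give uniqueness}

For any model parameters, take $b\ge ck/q$ and let $u=w^b$, as in \eqref{eq:steep}. This function is Lipschitz on $[-a,\infty)$ and equals $w$ on $(-\infty,b]$, while $u-w\to\infty$ by \eqref{eq:bounds}. We claim that it is a viscosity solution.

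At points $x<b$ this follows from Theorem~\ref{thm:main}, because $H(x,u,p)$ involves only the values of $u$ on $(-\infty,x]$. Let $x\ge b$. A test function touching $u$ from above has slope $p\ge k$, so the subsolution inequality holds. A test function touching from below has slope $p\in[1,k]$, and \eqref{eq:big} gives $H(x,u,p)\le ck-qb\le0$.

Thus $u$ and $w$ are distinct uniformly continuous solutions of linear growth with the same values on $(-\infty,0]$. This contradicts \cite[Theorem 3.3]{AKM}, whose proof discards the case in which the term $u'-k$ is active.

\subsection{Imposed revision dates}\label{sec:frozen}

Let $\mathcal F_0$ be trivial, and let $\tilde v$ be the value at time $0$ when the retention must be constant on a first period $[0,T)$, with or without further imposed periods. Take
\[
U\equiv1,\quad \lambda=\tfrac12,\quad q=\tfrac72,\quad \eta_1=1,\quad \eta_2=3,\quad k=3,\quad \delta=10^{-3},\quad a=1-\delta .
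\]
Then $\U=[\frac12,1]$ and $c(\alpha)=2\alpha-1\le\alpha$. The number $A=\e^{-4a}/4\approx0.0046$ satisfies $4\delta<A<8a\delta$. We show that $\tilde v$ is not a viscosity supersolution when $T$ is large.

First, \eqref{eq:key} with $x=-a$, $\alpha=1$ and $h=a$ gives $w(-a)\ge4Aw(0)$. Taking $x=0$, $p=1$ and the retention $\alpha=a$ in \eqref{eq:forward} gives $4w(0)\ge1-2\delta+w(-a)/2$. Hence
\[
w(-a)\ge A\,\frac{1-2\delta}{1-A/2}>A .
\]

Next, fix $\alpha\in\U$ and put $z=\min\{\alpha-a,0\}$. Let $\phi\in\cC$ equal $A\e^{4(x+a)/\alpha}$ on $[-a,z]$ and have slope $1$ beyond $z$. Then $1\le4\phi(z)\le\e^{4\delta}$, so $\phi'<3$ and (S1) holds. We claim that
\[
c(\alpha)\phi'(x)+\tfrac12\phi(x-\alpha)\le4\phi(x)\qquad(x\ge-a),
\]
where $\phi'$ is the right derivative. For $x<\alpha-a$ the second term vanishes, and the claim follows from $c(\alpha)\le\alpha\le1\le4\phi(z)$. At $x=\alpha-a$, the inequality $\e^s\ge1+s$ gives $4\phi(x)\ge1+4a\delta>1+A/2$. Beyond this point the left side has slope at most $3/2$ and the right side has slope $4$. Proposition~\ref{prop:upper}, whose proof applies with $\U$ replaced by $\{\alpha\}$, now shows that a strategy with constant retention earns at most $A$ from $-a$.

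Finally, consider a strategy whose retention is constant on $[0,T)$. Modify it so that it keeps this retention forever, pays $X_{T-}^+$ at $T$ if ruin has not occurred, and makes no other payment from $T$ on. By the pathwise bound in the proof of \eqref{eq:bounds}, this loses at most $\e^{-qT}c/q$. For large $T$ we obtain
\[
\tilde v(-a)\le A+\e^{-qT}c/q<w(-a).
\]
The function $\tilde v$ is non-negative, and it belongs to $\cC$ by the argument for \eqref{eq:slopes}. By Corollary~\ref{cor:unique}, it is not a viscosity supersolution.

\section{Conclusion}\label{sec:conclusion}

When the insurer may choose the revision dates, the viscosity property follows from inequality \eqref{eq:key}, one verification estimate and one local perturbation. The same proof shows that strategies acting at finitely many deterministic dates approach the optimal value. The moving average used for verification also yields comparison. Uniqueness holds once the values at $-a$ and $0$ are given and linear growth is replaced by condition \eqref{eq:growth}.

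\begin{thebibliography}{99}

\bibitem{AKM} Z.~Aljaberi, A.~Khedher and M.~Mnif. A dynamic optimal reinsurance strategy with capital injections in the Cram\'er-Lundberg model. arXiv:2409.12523, 2024. Numbering refers to the revised version.

\bibitem{AGLW} F.~Avram, D.~Goreac, J.~Li and X.~Wu. Equity cost induced dichotomy for optimal dividends with capital injections in the Cram\'er-Lundberg model. \emph{Mathematics}, 9(9):931, 2021.

\bibitem{AM05} P.~Azcue and N.~Muler. Optimal reinsurance and dividend distribution policies in the Cram\'er-Lundberg model. \emph{Mathematical Finance}, 15(2):261--308, 2005.

\bibitem{AM14} P.~Azcue and N.~Muler. \emph{Stochastic Optimization in Insurance: A Dynamic Programming Approach}. Springer, 2014.

\bibitem{AM18} P.~Azcue and N.~Muler. A multidimensional problem of optimal dividends with irreversible switching: a convergent numerical scheme. arXiv:1804.02547, 2018.

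\bibitem{BCD} M.~Bardi and I.~Capuzzo-Dolcetta. \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}. Birkh\"auser, 1997.

\bibitem{BS} E.~Bayraktar and M.~S\^irbu. Stochastic Perron's method for Hamilton--Jacobi--Bellman equations. arXiv:1212.2170, 2012.

\bibitem{BZ} E.~Bayraktar and Y.~Zhang. Stochastic Perron's method for the probability of lifetime ruin problem under transaction costs. arXiv:1404.7406, 2014.

\bibitem{Evans} L.~C.~Evans. \emph{Partial Differential Equations}. American Mathematical Society, second edition, 2010.

\bibitem{Goreac} D.~Goreac. Insurance, reinsurance and dividend payment. arXiv:0804.3900, 2008.

\bibitem{GLX} D.~Goreac, J.~Li and B.~Xu. Linearisation techniques and the dual algorithm for a class of mixed singular/continuous control problems in reinsurance. Part I: Theoretical aspects. arXiv:2206.10224, 2022.

\bibitem{IshiiPerron} H.~Ishii. Perron's method for Hamilton--Jacobi equations. \emph{Duke Mathematical Journal}, 55(2):369--384, 1987.

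\bibitem{IshiiEik} H.~Ishii. A simple, direct proof of uniqueness for solutions of the Hamilton--Jacobi equations of eikonal type. \emph{Proceedings of the American Mathematical Society}, 100(2):247--251, 1987.

\bibitem{JS} J.~Jacod and A.~N.~Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, second edition, 2003.

\bibitem{Sirbu} M.~S\^irbu. Stochastic Perron's method and elementary strategies for zero-sum differential games. arXiv:1305.5083, 2013.

\end{thebibliography}
\end{document}
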